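# How well can the log-det metric imitate the Riemannian metric? A sharp distortion bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sra proved that the square root $\delta_{\ell d}$ of the symmetrized log-det divergence is a metric on positive definite matrices, and proposed it as a cheap proxy for the Riemannian metric $\delta_R$. On matrices with spectra in $[\kappa^{-1/2},\kappa^{1/2}]$, this substitution distorts distances by a factor asymptotic to $\sqrt{(\log\kappa)/4}$. We ask how much can be gained by first applying an arbitrary, data-dependent map into positive definite matrices of any size. For $n\times n$ inputs with $\kappa\to\infty$ and $n/\log\kappa\to\infty$, we prove that the optimal worst-case distortion is $(1+o(1))\sqrt{(\log\kappa)/6}$. A direct sum of fractional powers attains it. For all $n$ and $\kappa$, we obtain a lower bound of order $\sqrt{\min\{n,\log\kappa\}}$. The main tool is a nonlinear Poincaré inequality for functions of a Gaussian matrix that change little under low-rank perturbations.

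## 1 Introduction

Retrieval, clustering and averaging of covariance matrices all require a distance. The Riemannian metric is a standard choice, but it is expensive to evaluate. Cherian et al. [3] therefore replaced it by a log-det divergence, also studied by Chebbi and Moakher [4]. Sra [1] proved that the square root of this divergence is a metric, and listed many properties that it shares with the Riemannian one. This raises a quantitative question: *how accurately can log-det distances reproduce Riemannian distances?*

Comparing the two formulas does not settle the question, because a database can be preprocessed. We could store a power of each matrix, several regularized copies, or its logarithm. We could also store a much larger matrix computed from the whole data set. We determine what all such schemes can achieve in the worst case, for ill-conditioned matrices whose size is large compared with the logarithm of the condition number. They can reduce the distortion by the asymptotic factor $\sqrt{2/3}$, and no further.

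**Notation.** Let $\mathbb P_n$ be the set of real positive definite $n\times n$ matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Throughout, $\kappa>1$ and
$$T:=\log\kappa,\qquad \mathbb P_n(\kappa):=\{A\in\mathbb P_n:\|\log A\|\le T/2\}.$$
The vector $t(A,B)=(t_1,t_2,\dots)$ lists the absolute values of the logarithms of the eigenvalues of $A^{-1}B$, in decreasing order. It is invariant under simultaneous congruence, and $t_1\le T$ on $\mathbb P_n(\kappa)$. We write $\prec_w$ for weak majorization and $x_+=\max\{x,0\}$. A *Gaussian matrix* has independent $N(0,1)$ entries.

**Background.** With $\varphi(t):=\log\cosh(t/2)$, the two metrics are given by
$$\delta_R^2(A,B)=\sum_i t_i^2,\qquad 
\delta_{\ell d}^2(A,B)=\log\det\tfrac{A+B}2-\tfrac12\log\det(AB)=\sum_i\varphi(t_i).$$
The set $\mathbb P_n(\kappa)$ is compact and geodesically convex for $\delta_R$. On $[0,\infty)$, the function $\varphi$ is convex, increasing and $\frac12$-Lipschitz, and
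$$\frac{t^2}{8+4t}\le\varphi(t)\le\frac{t^2}8,\qquad \frac{(t-2)_+}2\le\varphi(t)\le\frac t2. \tag{1}$$
The first pair of bounds follows by integrating $x/(1+x)\le\tanh x\le x$. Since $\varphi(t)/t^2$ decreases, the identity map on $\mathbb P_n(\kappa)$ has squared distortion $T^2/(8\varphi(T))\sim T/4$.

The closest earlier result is Sra's comparison [2; Thm. 4.19],
$$8\delta_{\ell d}^2\le\delta_R^2\le2t_1(\delta_{\ell d}^2+n\log2).$$
Harandi et al. [5] showed that the two metrics give proportional lengths to curves. Both results concern the identity map. The failure of $\delta_{\ell d}$ to embed isometrically in Hilbert space [1, 2], recently extended to the quantum Jensen–Shannon metric by Zhang [6], concerns maps *out of* the log-det metric. We are not aware of an earlier lower bound for arbitrary maps from $\delta_R$ *into* it.

## 2 The distortion of the proxy

A map $F:\mathcal X\to\mathbb P_N$, defined on $\mathcal X\subset\mathbb P_n$, has *distortion at most $D$* if for some $s>0$,
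$$s\,\delta_R(A,B)\le\delta_{\ell d}(F(A),F(B))\le Ds\,\delta_R(A,B)\qquad(A,B\in\mathcal X). \tag{2}$$
For a finite set $\mathcal X$, take the infimum of $D$ over all $N$ and $F$. Let $\mathcal D(n,\kappa)$ be the supremum of this quantity over finite $\mathcal X\subset\mathbb P_n(\kappa)$. It is nondecreasing in $\kappa$, and also in $n$, via $A\mapsto A\oplus1$.

**Theorem 1.** *(i) If $\kappa\to\infty$ and $n/\log\kappa\to\infty$, then*
$$\mathcal D(n,\kappa)=(1+o(1))\sqrt{\frac{\log\kappa}6}.$$
*(ii) There is a universal $c>0$ such that $\mathcal D(n,\kappa)\ge c\sqrt{\min\{n,\log\kappa\}}$ for all $n\ge1$ and $\kappa>1$.*

**Remark 2.** The definition of $\mathcal D$ is unchanged if we allow all proxies whose square has the form
$$\sum_jw_j\,\delta_{\ell d}^2(F_j(A),F_j(B))+\|\psi(A)-\psi(B)\|^2,$$
where $w_j\ge0$ and $\psi$ maps into a Hilbert space. Indeed, $\delta_{\ell d}^2$ is additive under direct sums, so repeating blocks realizes rational weights up to a common scale. On a finite set we may take $\psi$ to be finite dimensional. The squared log-det distances between the matrices $\exp(\epsilon\operatorname{Diag}\psi(A))$, multiplied by $8/\epsilon^2$, then converge to $\|\psi(A)-\psi(B)\|^2$. Thus the lower bounds also cover combinations with log-Euclidean distances or with arbitrary kernel features.

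We prove the upper bound in this section and the lower bounds in Sections 3 and 4. Both use the following known facts about the Finsler metrics of the Ky Fan norms.

**Theorem 3** ([7], [8; §6.4]). *For $A,B,C\in\mathbb P_N$, we have $t(A,C)\prec_w t(A,B)+t(B,C)$. Moreover, the singular values of $\log A-\log B$ are weakly majorized by $t(A,B)$.*

Recall that $x\prec_w y$ implies $\sum_i g(x_i)\le\sum_i g(y_i)$ for every convex nondecreasing $g$.

### 2.1 An embedding by fractional powers

**Theorem 4.** *Let $m$ be an integer with $1\le m\le T/6$. For every $n$, the map*
$$F(A)=A^{1/m}\oplus A^{2/m}\oplus\dots\oplus A$$
*has squared distortion at most $\frac T6(1+\frac1m)(1+\frac1{2m})$ on $\mathbb P_n(\kappa)$.*

*Proof.* For $0<\theta\le1$ we have $\delta_R(A^\theta,B^\theta)\le\theta\delta_R(A,B)$ [8; Ex. 6.5.4]. With (1), this gives
$$\delta_{\ell d}^2(F(A),F(B))\le\frac{(m+1)(2m+1)}{48m}\,\delta_R^2(A,B). \tag{3}$$

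For the reverse bound, note that $t_1(A,A^\theta)$ and $t_1(B,B^\theta)$ are at most $(1-\theta)T/2$. By Theorem 3,
$$t(A,B)\prec_w t(A^\theta,B^\theta)+(1-\theta)T\mathbf 1.$$
Apply the convex nondecreasing function $x\mapsto\varphi((x-(1-\theta)T)_+)$ and sum over $\theta=j/m$. With $a:=T/m\ge6$, we obtain
$$\delta_{\ell d}^2(F(A),F(B))\ge\sum_i\sum_{k\ge0}\varphi\big((t_i(A,B)-ka)_+\big).$$
Here the terms with $k\ge m$ vanish because $t_i\le T$.

We claim that $\sum_{k\ge0}\varphi((t-ka)_+)\ge t^2/(4a)$. If $t\le4$, the first term is already at least $t^2/24$. If $t\ge4$, put $x=t-2$. The trapezoid rule overestimates the integral of a convex function, so (1) gives
$$\sum_{k\ge0}\varphi((t-ka)_+)\ge\frac12\sum_{k\ge0}(x-ka)_+\ge\frac{x^2+ax}{4a}\ge\frac{(t-2)(t+4)}{4a}\ge\frac{t^2}{4a}.$$
Hence $\delta_{\ell d}^2(F(A),F(B))\ge\frac m{4T}\delta_R^2(A,B)$. Comparing with (3) finishes the proof. $\square$

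## 3 Connections between low-rank perturbations and noise

Following a standard strategy [9], we derive the lower bound from a Poincaré inequality. Suppose that a $\mathbb P_N$-valued function of a Gaussian matrix changes little under low-rank perturbations. We show, roughly, that its response to noise of size $e^{-u}$ is controlled by the amount by which its log-eigenvalues exceed $u$.

For $u\ge0$, define
$$W_u(A,B):=\sum_i(t_i-u)_+,\qquad H_u(A,B):=\sum_ih_u(t_i),\qquad h_u(t):=\max_{0\le r\le u}(2rt-r^2).$$
The function $h_u$ is Huber's loss: it equals $t^2$ for $t\le u$ and $2ut-u^2$ otherwise. It is convex in $t$ and nondecreasing in both variables. Directly from the definitions,
$$\int_0^uW_v\,dv=\tfrac12H_u,\qquad W_1\le\tfrac14\delta_R^2. \tag{4}$$

**Lemma 5.** *For matrices in $\mathbb P_N$ and $u,v\ge0$:*

*(i) $W_{u+v}(A,C)\le W_u(A,B)+W_v(B,C)$;*

*(ii) $\delta_{\ell d}^2(A,A')\le\delta_{\ell d}^2(Z,Z')+\frac12W_0(A,Z)+\frac12W_0(A',Z')$;*

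*(iii) $H_u(A_0,A_m)\le8(m+u)\sum_{j=1}^m\delta_{\ell d}^2(A_{j-1},A_j)$.*

*Proof.* Each claim follows from the first part of Theorem 3 and a scalar inequality. For (i), use $(x+y-u-v)_+\le(x-u)_++(y-v)_+$. For (ii), use $\varphi(x+y)\le\varphi(x)+y/2$.

For (iii), the bound $h_u(mx)\le\min\{m^2x^2,2umx\}$ gives $(8+4x)h_u(mx)\le8m(m+u)x^2$. By convexity and (1),
$$h_u\Big(\sum_jx_j\Big)\le\frac1m\sum_jh_u(mx_j)\le8(m+u)\sum_j\varphi(x_j).\qquad\square$$

The next lemma passes between $\mathbb P_N$ and its tangent spaces, with constants independent of $N$. Let $c_u(x):=\max\{-u,\min\{x,u\}\}$, applied spectrally to symmetric matrices.

**Lemma 6.** *(i) $\|c_u(\log A)-c_u(\log B)\|_F^2\le H_{2u}(A,B)$.*

*(ii) If $M,M'$ are symmetric and $\|M\|,\|M'\|\le\mu$, then $\delta_R(e^M,e^{M'})\le\frac{\sinh\mu}\mu\|M-M'\|_F$.*

*Proof.* (i) Let $\Delta=c_u(\log A)-c_u(\log B)$, with decreasing singular values $r_i\le2u$. Let $(a_i,x_i)$ and $(b_j,y_j)$ be orthonormal eigensystems of $\log A$ and $\log B$. Since $c_u$ is nondecreasing and 1-Lipschitz,
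$$\|\Delta\|_F^2=\sum_{i,j}(c_u(a_i)-c_u(b_j))^2\langle x_i,y_j\rangle^2\le\operatorname{tr}\big[\Delta(\log A-\log B)\big].$$
By von Neumann's trace inequality and Theorem 3, the right side is at most $\sum_ir_it_i(A,B)$. Therefore
$$\|\Delta\|_F^2\le\sum_i(2r_it_i-r_i^2)\le H_{2u}(A,B).$$

(ii) Suppose that a symmetric matrix $S$ moves with velocity $E$. In an eigenbasis of $S$, with eigenvalues $s_i$, the Riemannian speed of $e^S$ is the Frobenius norm of the matrix
$$\Big[E_{ij}\,\frac{\sinh((s_i-s_j)/2)}{(s_i-s_j)/2}\Big].$$
Integrate along the segment from $M$ to $M'$. $\square$

We first prove a Euclidean Poincaré inequality. It is a Gaussian counterpart of the spectral gap of the bilinear forms graph over a finite field [10].

**Lemma 7.** *Let $g$ be a bounded Borel map from $\mathbb R^{d\times d}$ to a Euclidean space. Suppose that $\|g(x)-g(x')\|^2\le\ell$ whenever $\operatorname{rank}(x-x')\le2$. Let $G,G'$ be independent Gaussian matrices, let $0\le\eta\le1$, and put $R=\sqrt{1-\eta}\,G+\sqrt\eta\,G'$. Then*
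$$\mathbb E\,\big\|g(R)-\mathbb E[g(R)\mid G]\big\|^2\le2\ell\,(1+d\eta).$$

*Proof.* Let $g_p$ be the coefficient tensor of the degree-$p$ Hermite component of $g$, normalized so that $\mathbb E\|g(G)\|^2=\sum_p\|g_p\|^2$. For an orthogonal projection $P$ on $\mathbb R^d$, Mehler's formula [11; Ch. 4] gives
$$\mathbb E\|g(G)-g(PG+(I-P)G')\|^2=2\sum_{p\ge1}\langle g_p,(I-P^{\otimes p})g_p\rangle, \tag{5}$$
where $P^{\otimes p}$ acts on the $p$ row indices.

Choose $z$ uniformly on the unit sphere of $\mathbb C^d$ and put $Q=zz^*$. Let $I-P$ project onto the span of $\operatorname{Re}z$ and $\operatorname{Im}z$. Then the left side of (5) is at most $\ell$, and $P\le I-Q$ on $\mathbb C^d$. The first two moments of $Q$ are
$$\mathbb EQ=\frac Id,\qquad\mathbb E(Q\otimes Q)=\frac{I+\mathrm{Swap}}{d(d+1)}\le\frac{2I}{d(d+1)}.$$
Let $Q_i$ denote $Q$ acting on the $i$th tensor factor, and put $q=\min\{p,\lceil d/2\rceil\}$. The $Q_i$ are commuting projections, so Bonferroni's inequality gives
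$$I-P^{\otimes p}\ge I-\prod_{i\le q}(I-Q_i)\ge\sum_{i\le q}Q_i-\sum_{i<j\le q}Q_iQ_j.$$
Taking expectations,
$$\mathbb E(I-P^{\otimes p})\ge\Big(\frac qd-\frac{q(q-1)}{d(d+1)}\Big)I\ge\frac q{2d}I\ge\frac14\min\{1,p/d\}\,I.$$
Averaging (5) over $z$ now yields $\sum_p\min\{1,p/d\}\|g_p\|^2\le2\ell$.

The quantity in the lemma equals $\sum_p(1-(1-\eta)^p)\|g_p\|^2$. The claim follows because
$$1-(1-\eta)^p\le\min\{1,p\eta\}\le(1+d\eta)\min\{1,p/d\}.\qquad\square$$

Applying Lemma 7 in a single tangent space would lose a factor exponential in the radius, by Lemma 6(ii). To avoid this loss, we reveal the Gaussian matrix gradually, as in stochastic localization [12]. After each observation we move the base point a bounded amount towards the function value, in the spirit of Sturm's inductive means [13].

**Theorem 8.** *Let $\lambda\ge1$, and let $1\le k\le K$ be integers. Let $f:\mathbb R^{d\times d}\to\mathbb P_N$ be a Borel map with finite range such that*
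$$H_{2K\lambda+2}(f(x),f(x'))\le L\qquad\text{whenever }\operatorname{rank}(x-x')\le2.$$
*Put $\sigma_k=e^{-k(\lambda+1)}k!/K^k$. For independent Gaussian matrices $G,G',G''$, let*
$$X=\sqrt{1-\sigma_k^2}\,G+\sigma_kG',\qquad X'=\sqrt{1-\sigma_k^2}\,G+\sigma_kG''.$$
*Then, for every $Y\in\mathbb P_N$,*
$$\mathbb E\,\delta_{\ell d}^2(f(X),f(X'))\le\mathbb E\,W_{k\lambda}(f(X),Y)+\frac L{\lambda^2}\Big(e^{2\lambda+2}+\frac dK\Big). \tag{6}$$

*Proof.* Put $\mu=\lambda+1$, $u_j=j\lambda+1$ and $\eta_j=e^{-2\mu}(j/K)^2$, so that $\sigma_k^2=\eta_1\cdots\eta_k$. Take independent Gaussian matrices $R_0,G_1,\dots,G_k$, and set
$$R_j=\sqrt{1-\eta_j}\,G_j+\sqrt{\eta_j}\,R_{j-1}.$$
We may realize $X$ as $R_k$, and obtain $X'$ by replacing $R_0$ with an independent copy. Write $A=f(X)$.

Starting from $Y_k=Y$, define for $j=k,\dots,1$
$$M_j=\frac\mu{u_j}\,c_{u_j}\big(\log(Y_j^{-1/2}AY_j^{-1/2})\big),\qquad \overline M_j=\mathbb E[M_j\mid G_j,\dots,G_k],$$
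$$Z_j=Y_j^{1/2}e^{M_j}Y_j^{1/2},\qquad Y_{j-1}=Y_j^{1/2}e^{\overline M_j}Y_j^{1/2}.$$
Thus $Z_j$ is a step from $Y_j$ towards $A$, and $Y_{j-1}$ predicts that step from the information revealed so far. The matrix $Y_j$ depends only on $G_{j+1},\dots,G_k$, and $\|M_j\|,\|\overline M_j\|\le\mu$.

We first bound the prediction error $\epsilon_j:=\mathbb E\,\delta_R^2(Z_j,Y_{j-1})$. Condition on $G_{j+1},\dots,G_k$. Then $Y_j$ is fixed, and $X$ is a fixed matrix plus a scalar multiple of $R_j$. By Lemma 6(i) and congruence invariance, $M_j$, as a function of $R_j$, satisfies the hypothesis of Lemma 7 with $\ell=\mu^2L/u_j^2$. Lemmas 7 and 6(ii) give
$$\epsilon_j\le\frac{2L\sinh^2\mu}{u_j^2}(1+d\eta_j)\le\frac L{2\lambda^2}\Big(\frac{e^{2\mu}}{j^2}+\frac d{K^2}\Big). \tag{7}$$

Next we measure the progress towards $A$. After congruence by $Y_j^{-1/2}$, the matrices $A$ and $Z_j$ commute. Each entry $t$ of $t(A,Y_j)$ corresponds to the entry $t-\frac\mu{u_j}\min\{t,u_j\}$ of $t(A,Z_j)$. Since $u_j\ge\mu$, it follows that
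$$W_{u_j-\mu}(A,Z_j)=W_{u_j}(A,Y_j). \tag{8}$$
As $u_{j-1}=(u_j-\mu)+1$, Lemma 5(i) and (4) imply
$$W_{u_{j-1}}(A,Y_{j-1})\le W_{u_j}(A,Y_j)+\tfrac14\delta_R^2(Z_j,Y_{j-1}).$$
Use this for $j=k,\dots,2$, and then use (8) for $j=1$, where $u_1=\mu$. We get
$$\mathbb E\,W_0(A,Z_1)\le\mathbb E\,W_{k\lambda}(A,Y)+\tfrac14\sum_{j=2}^k\epsilon_j. \tag{9}$$

Finally, resampling $R_0$ changes $(A,Z_1)$ to $(A',Z_1')$, where $A'=f(X')$, and leaves $Y_0$ unchanged. By (1) and the triangle inequality for $\delta_R$ through $Y_0$, we have $\mathbb E\,\delta_{\ell d}^2(Z_1,Z_1')\le\epsilon_1/2$. Lemma 5(ii) then gives
$$\mathbb E\,\delta_{\ell d}^2(A,A')\le\mathbb E\,W_0(A,Z_1)+\epsilon_1/2.$$
Combine this with (9), (7) and $\sum_jj^{-2}<2$ to obtain (6). $\square$

## 4 Application: the lower bound

We need a family of matrices on which low-rank changes are short for $\delta_R$, while small noise is long. For $x\in\mathbb R^{d\times d}$, let $\Pi_x$ be the orthogonal projection of $\mathbb R^{2d}$ onto the graph of $x/\sqrt d$. Define
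$$A_x:=e^{T/2}\Pi_x+e^{-T/2}(I-\Pi_x)\in\mathbb P_{2d}(\kappa).$$

**Lemma 9.** *(i) $\delta_R^2(A_x,I)=dT^2/2$.*

*(ii) If $\operatorname{rank}(x-x')\le2$, then $\delta_R(A_x,A_{x'})\le2T$.*

*(iii) For $X,X'$ as in Theorem 8, $\ \mathbb E\,\delta_R(A_X,A_{X'})\ge\sqrt{2d}\,(T-2k\lambda-4K-6)$.*

*Proof.* Part (i) is immediate. In (ii), the two graphs share a subspace of dimension at least $d-2$, so $A_x-A_{x'}$ has rank at most 4. Hence at most four entries of $t(A_x,A_{x'})$ are nonzero, and each is at most $T$.

For (iii), put $y=x/\sqrt d$. Then $\Pi_x=VV^\top$, where $V=\binom Iy(I+y^\top y)^{-1/2}$. Define $y'$ and $V'$ likewise. Since $\Pi_x+\Pi_{x'}=[V\ V'][V\ V']^\top$,
$$\det(\Pi_x+\Pi_{x'})=\frac{\det(y-y')^2}{\det(I+y^\top y)\det(I+y'^\top y')}.$$
Also $\det A_x=1$ and $A_x\ge e^{T/2}\Pi_x$, so
$$\delta_{\ell d}^2(A_x,A_{x'})\ge dT-2d\log2+\log\det(\Pi_x+\Pi_{x'}).$$

For a Gaussian matrix $G$, concavity gives $\mathbb E\log\det(I+G^\top G/d)\le d\log2$. Moreover, $(\det G)^2$ is distributed as a product of variables $\chi_1^2,\dots,\chi_d^2$. Concavity also gives $\mathbb E\log(\chi_j^2/j)\ge\mathbb E\log\chi_1^2>-2$. Thus
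$$\mathbb E\log\det(G^\top G/d)\ge-2d+\log(d!/d^d)\ge-3d.$$
Since $X-X'$ is distributed as $\sqrt2\,\sigma_kG$, we conclude that
$$\mathbb E\,\delta_{\ell d}^2(A_X,A_{X'})\ge d\,(T+2\log\sigma_k-6).$$
The inequality $K^k/k!\le e^K$ shows that $\log\sigma_k\ge-k\lambda-2K$. To finish, note that on $\mathbb P_{2d}$ we have $\delta_{\ell d}^2\le\frac12\sum_it_i\le\sqrt{d/2}\,\delta_R$. $\square$

**Theorem 10.** *For every $\varepsilon>0$ there is $C$ with the following property. Let $T\ge C$, $d\ge CT$ and $m=\lceil T^2\rceil$. Let $\mathcal X\subset\mathbb P_{2d}(\kappa)$ be any finite $(1/m)$-net for $\delta_R$. If $F:\mathcal X\to\mathbb P_N$ satisfies (2), then $D^2\ge(\frac16-\varepsilon)T$.*

*Proof.* Fix $\lambda>2$ and put $K=\lfloor(T-2)/(2\lambda)\rfloor$, so that $2K\lambda+2\le T$. Below, $o(1)$ refers to $T\to\infty$ and $d/T\to\infty$ with $\lambda$ fixed. It is uniform in $\mathcal X$, $F$ and $N$.

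Extend $F$ to $\mathbb P_{2d}(\kappa)$ by rounding to a nearest point of $\mathcal X$, breaking ties in a fixed order. The extension is Borel, has finite range, and satisfies
$$s\big(\delta_R(A,B)-\tfrac2m\big)\le\delta_{\ell d}(F(A),F(B))\le Ds\big(\delta_R(A,B)+\tfrac2m\big). \tag{10}$$
Divide the Riemannian geodesic from $A$ to $B$ into $m$ equal pieces, and apply Lemma 5(iii) to the images of the division points. This gives
$$H_T(F(A),F(B))\le8(1+1/T)\,D^2s^2\,(\delta_R(A,B)+2)^2. \tag{11}$$

Let $f(x)=F(A_x)$ and $Y=F(I)$. By (11) and Lemma 9(ii), Theorem 8 applies with $L=(32+o(1))D^2s^2T^2$. By (11) and Lemma 9(i),
$$H_T(f(x),Y)\le(4+o(1))D^2s^2dT^2\qquad\text{for all }x.$$

Let $E_k$ be the left side of (6). Multiply (6) by $\lambda$ and sum over $k=1,\dots,K$. The distribution of $X$ does not depend on $k$, and (4) gives $\lambda\sum_kW_{k\lambda}\le\frac12H_T$. Since $K=o(d)$,
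$$\lambda\sum_{k=1}^KE_k\le\frac12\,\mathbb E\,H_T(f(X),Y)+\frac L\lambda\big(Ke^{2\lambda+2}+d\big)\le\Big(2+\frac{32}\lambda+o(1)\Big)D^2s^2dT^2. \tag{12}$$

For a lower bound on the same sum, put $b=T-4K-7=(1-2/\lambda+o(1))T$. Lemma 9(iii), (10) and Jensen's inequality give $E_k\ge2ds^2(b-2k\lambda)_+^2$. Since $2(K+1)\lambda\ge b$,
$$\lambda\sum_{k=1}^KE_k\ge2ds^2\int_\lambda^{b/2}(b-2u)^2\,du=\Big(\frac13\Big(1-\frac2\lambda\Big)^3+o(1)\Big)s^2dT^3. \tag{13}$$

Comparing (12) and (13), we obtain
$$\frac{D^2}T\ge\frac{(1-2/\lambda)^3}{6+96/\lambda}-o(1).$$
Now choose $\lambda$ large in terms of $\varepsilon$, and then choose $C$ large. $\square$

*Proof.* (Theorem 1). For (i), combine Theorem 4 with $m=\lfloor T/6\rfloor$ and Theorem 10 with $d=\lfloor n/2\rfloor$.

For (ii), Theorem 10 supplies a universal $C_0\ge1$ such that $\mathcal D(n,e^T)^2\ge T/7$ whenever $T\ge C_0$ and $n\ge C_0T$. For general $n$ and $T$, put $T'=\min\{T,n/C_0\}$. If $T'\ge C_0$, monotonicity gives $\mathcal D(n,e^T)^2\ge T'/7$. Otherwise $\min\{n,T\}\le C_0^2$, and the trivial bound $\mathcal D\ge1$ suffices. $\square$

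The lower bound can also be expressed in terms of the size of the data set.

**Corollary 11.** *For every integer $\nu\ge2$, there is a set of at most $\nu$ positive definite matrices on which every map satisfying (2) has $D\ge c(\log\nu)^{1/6}$, where $c>0$ is universal.*

*Proof.* Apply Theorem 10 with $\varepsilon=1/12$ and $d=\lceil CT\rceil$. By Lemma 6(ii), exponentiating a Frobenius $(e^{-T}/m)$-net of the symmetric matrices of norm at most $T/2$ gives a $(1/m)$-net of $\mathbb P_{2d}(\kappa)$. The volumetric bound provides such a net with $e^{O(d^2T)}=e^{O(T^3)}$ points. Take $T$ to be a small multiple of $(\log\nu)^{1/3}$. Bounded values of $\nu$ are covered by $D\ge1$. $\square$

### 4.1 Small matrices

Some growth of $n$ is necessary in Theorem 1(i). The next bound shows that $\mathcal D(n,\kappa)=o(\sqrt{\log\kappa})$ when $n\le(\log\kappa)^{1/3-\varepsilon}$ for a fixed $\varepsilon>0$. The construction follows the method of almost invariant functions used by Tessera [14], and we keep track of the dimension.

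**Proposition 12.** *For a universal constant $C$, we have $\mathcal D(n,\kappa)\le Cn^{3/2}\log(2n)\sqrt{\log(2+T)}$.*

*Proof.* By Remark 2, it suffices to embed into a Hilbert space. Let $\mathcal B$ be the group of upper triangular matrices with positive diagonal. The map $g\mapsto gg^\top$ identifies $\mathcal B$ with $\mathbb P_n$. A curve with $g^{-1}\dot g=E$ has Riemannian speed $\|E+E^\top\|_F\ge\|E\|_F$. Write $g=e^xv$, with $x$ diagonal and $v$ unit upper triangular. Then $dx\,dv$ is a left Haar measure. Let $\pi$ be the left regular representation on $L_2(\mathcal B)$.

Fix a smooth real function $\beta$ supported in $[-1,1]$ with $\int\beta^2=1$. For $R\ge R_0:=4\log(2n)$, define the unit vector
$$\xi_R(e^xv)=\prod_iR^{-1/2}\beta(x_i/R+3i)\prod_{i<j}(2n)^{1/2}\beta(2nv_{ij}).$$
On its support, $x_i-x_j\ge R$ for $i<j$, while $|x_i|\le4nR$ and $\|v-I\|_F\le\frac12$.

We differentiate $\xi_R$ along left translation in a direction $E$. For diagonal $E$, the derivative has norm $\|\beta'\|_2\|E\|_F/R$, because $\int\beta\beta'=0$. For strictly upper triangular $E$, the variable $v$ moves with velocity $e^{-x}Ee^xv$, whose Frobenius norm is at most $\frac32e^{-R}\|E\|_F$. Since $\|\nabla_v\xi_R\|_2\le2n^2\|\beta'\|_2$ and $n^2e^{-R}\le1/R$, this derivative also has norm $O(\|E\|_F/R)$. Therefore $\psi_R(gg^\top):=R\,\pi(g)\xi_R$ is $O(1)$-Lipschitz.

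Every $h$ in the support of $\xi_R$ satisfies $\delta_R(I,hh^\top)\le8n^{3/2}R+2\sqrt n\le9n^{3/2}R$. If $\delta_R(A,B)>18n^{3/2}R$, then $\psi_R(A)$ and $\psi_R(B)$ have disjoint supports, and their distance is $\sqrt2R$.

For short distances, use the fact that $e^{-\delta_{\ell d}^2/2}$ is a positive definite kernel [1; Thm. 11]. By (1), distances under its feature map $\psi_0$ are within universal factors of $\min\{1,\delta_R\}$.

Take the direct sum of $\psi_0$ and the maps $\psi_R$ with $R=2^jR_0\le\max\{R_0,T\}$, $j\ge0$. Its Lipschitz constant is $O(\sqrt{\log(2+T)})$. Since $\mathbb P_n(\kappa)$ has diameter $\sqrt n\,T$, it contracts distances by at most $O(n^{3/2}R_0)$. $\square$

## 5 Conclusions and future work

When $\kappa\to\infty$ and $n/\log\kappa\to\infty$, the best log-det proxy for the Riemannian metric has worst-case distortion asymptotic to $\sqrt{(\log\kappa)/6}$. In this range, Sra's unmodified proxy is asymptotically within a factor $\sqrt{3/2}$ of the optimum, and fractional powers recover that factor. These are worst-case statements, so they are compatible with the good retrieval performance reported in [3].

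We have not determined the order of $\mathcal D(n,\kappa)$ for smaller $n$. Our bounds place the dimension at which it reaches order $\sqrt{\log\kappa}$ between $(\log\kappa)^{1/3-o(1)}$ and $O(\log\kappa)$. We also leave open the best exponent in Corollary 11, and the reverse question of whether $(\mathbb P_n,\delta_{\ell d})$ embeds into larger Riemannian cones with bounded distortion on all finite sets.

## References

[1] S. Sra. A new metric on the manifold of kernel matrices with application to matrix geometric means. In *NIPS*, 2012.

[2] S. Sra. Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.*, 144, 2016. Numbering as in arXiv:1110.1773.

[3] A. Cherian, S. Sra, A. Banerjee, and N. Papanikolopoulos. Efficient similarity search for covariance matrices via the Jensen-Bregman LogDet divergence. In *ICCV*, 2011.

[4] Z. Chebbi and M. Moakher. Means of Hermitian positive-definite matrices based on the log-determinant $\alpha$-divergence function. *Linear Algebra Appl.*, 436, 2012.

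[5] M. Harandi, M. Salzmann, and R. Hartley. Dimensionality reduction on SPD manifolds: the emergence of geometry-aware methods. arXiv:1605.06182, 2016.

[6] T. Zhang. Metric properties: from S-divergence to quantum Jensen divergence. arXiv:2602.08164, 2026.

[7] R. Bhatia. On the exponential metric increasing property. *Linear Algebra Appl.*, 375, 2003.

[8] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[9] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[10] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory Ser. A*, 25, 1978.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

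[13] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

[14] R. Tessera. Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. *Comment. Math. Helv.*, 86, 2011.
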